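# Counting Atoms Without Learning Them: The Sample Complexity of Dictionary Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*— The number of atoms in a dictionary, called its scale, is usually determined by learning the atoms and counting them. We show that counting can take far fewer samples than learning. Our model has $k$ incoherent atoms in $\mathbb R^m$, with $m\le k\le \mathrm{poly}(m)$. A signal uses about $s\le m/\log^4m$ atoms. Coefficients are independent and symmetric, with comparable frequencies and magnitudes. The noise is Gaussian with unknown covariance, and the signal covariance is $O(s/m)$. In this model, the sample complexity of finding $k$ exactly is $k/s+ks/m$ up to logarithmic factors, and an exhaustive search attains it. In contrast, for $s\gg\log m$, approximating even one atom needs order $k$ samples. For identically distributed coefficients, closed-form statistics estimate $k$ to any fixed relative accuracy from still fewer samples. They need order $\sqrt k/s$ samples if $s\le\sqrt m/\log^2m$, and order $ks^2/m^2$ if $s\ge\sqrt m$ and a fourth-power coherence is small. Both rates are optimal up to constants, the second for $k$ below a small multiple of $m^2$.**

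***Index Terms*— Dictionary learning, sparse coding, model order, sample complexity, minimax lower bounds.**

## I. Introduction

Sparse dictionary learning represents each signal by a few atoms from a common dictionary. The scale of that dictionary is rarely known, and trying many values is expensive.

Lu, Shi, and Jia [1] addressed this with Scale Adaptive Dictionary Learning (SADL), which charges a price for every atom in use. They proved that optimal atoms are separated, and their experiments give scales close to the generating ones. Bayesian priors [2], description length [3], and rules for adding and pruning atoms [4] serve the same purpose. Recovery has also been studied when the scale is overestimated [5], [6].

These approaches obtain the scale from a fitted dictionary. They leave open how much data the scale itself requires. The clustering algorithm of Arora, Ge, and Moitra [7] provably returns one cluster per atom. For $k$ atoms and sparsity $s=O(k^{2/5})$, its guarantee uses order $(k^2/s^2)\log k$ samples, which is more than $k$. Barman, Bhattacharyya, and Ghoshal [8] test for sparsity over an unknown dictionary without learning it, but take its size as an input.

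Counting has been separated from learning in other models. The support size of a discrete distribution can be approximated before all its symbols are seen [9], [10]. A covariance spectrum can be estimated before the covariance [11]. Minimax order estimation has been studied for Gaussian mixtures [12]. For planted communities, on the other hand, counting is as hard as finding for low-degree tests [13]. The difficulty in sparse coding is that every observation superposes many unknown, nonorthogonal atoms.

In this paper, we determine the sample complexity of the scale in the random sparse model of Section II. As an example, take $k=4m$ generic atoms in dimension $m$, sparsity $s=\sqrt m$, and identically distributed coefficients. A number of samples *independent of $m$* gives the scale within one percent. The exact scale takes $\sqrt m$ samples, up to logarithms. Approximating a single atom takes order $m$ samples or more.

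We make three contributions. First, we find the sample complexity of the exact scale up to logarithmic factors, and show that unequal usage frequencies make rough approximation almost as hard. Second, we give closed-form estimators of an effective scale, with rates that are optimal in the ranges stated below. Third, we develop an atom merging expansion that yields the matching lower bounds. To our knowledge, these are the first matching bounds for the scale of an overcomplete dictionary in the regime of fewer samples than atoms.

## II. Analysis and Formulation

We write $|v|$ for the Euclidean norm and $L=\log m$. Fix a constant $B\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$. Throughout, $m$ is sufficiently large in terms of the fixed constants, and

$$m\le k\le m^B,\qquad 1\le s\le m/L^4 .$$

We observe $n$ independent copies $x_1,\dots,x_n$ of

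$$x=\sum_{j=1}^k\alpha_jd_j+z\in\mathbb R^m. \tag{1}$$

The class $\mathcal M(k)$ consists of the models with the following properties.

- **(A1)** The atoms are unit vectors, and $|\langle d_j,d_l\rangle|\le L^{-3}$ for $j\ne l$.
- **(A2)** The $\alpha_j$ are independent and symmetric. Their frequencies $p_j=\mathbb P(\alpha_j\ne0)$ lie in $[s/(Bk),Bs/k]$. A nonzero coefficient satisfies $1\le|\alpha_j|\le B$.
- **(A3)** The noise $z$ is centered Gaussian, possibly zero, and independent of $\alpha$. Also $\operatorname{Cov}(x)\preceq(Bs/m)I$.

The conditions on frequencies and magnitudes follow [7]. Up to constants, (A3) says that the dictionary matrix $D$ has $\|D\|^2=O(k/m)$ and that the noise variance in each direction is $O(s/m)$. The dictionary need not be random. It is unknown, as are the coefficient laws and the noise covariance.

### A. Exact Scale

*Theorem 1:* There is an estimator, depending only on $m$, $s$, $B$ and the data, that returns $k$ with probability at least $1-1/m$ on every model in $\mathcal M(k)$, provided

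$$n\ge C\Big(\frac ks+\frac{ks}m\Big)L^5 .$$

### B. Effective Scale

Let $\kappa_j=\mathbb E\alpha_j^4-3(\mathbb E\alpha_j^2)^2$. By Cauchy–Schwarz, $(1-3p_j)\mathbb E\alpha_j^4\le\kappa_j\le\mathbb E\alpha_j^4$, so $\kappa_j\asymp s/k$. Define

$$k_{\rm eff}=\frac{(\sum_j\kappa_j)^2}{\sum_j\kappa_j^2},\qquad \gamma=\max_j\sum_{l\ne j}\langle d_j,d_l\rangle^4 .$$

We always have $ck\le k_{\rm eff}\le k$, and $k_{\rm eff}=k$ for identically distributed coefficients. Uniformly random atoms have $\gamma\le7k/m^2$ with high probability.

*Theorem 2:* Fix $\varepsilon\in(0,1)$. On every model in $\mathcal M(k)$, the closed-form estimators of Section IV-B have the following properties.

(a) If $\gamma\le\varepsilon/2$ and
$$n\ge C\Big[\frac1{\varepsilon^2}+\frac1\varepsilon\Big(\frac{\sqrt k}s+\frac{ks^2}{m^2}\Big)\Big],$$
then $|\hat k/k_{\rm eff}-1|\le\varepsilon$ with probability at least $0.9$.

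(b) If $s\le\sqrt m/L^2$ and $n\ge C[\varepsilon^{-2}+\varepsilon^{-1}\sqrt k/s]$, then $|\tilde k/k_{\rm eff}-1|\le\varepsilon$ with probability at least $0.9$.

### C. Limits of Estimation

*Theorem 3:* Let $A>1$ and $\delta>0$. There are $c>0$ and $B_0$, depending only on $A$ and $\delta$, such that the following holds for $B\ge B_0$ and $m\le k_0\le m^{B-1}$. For each task below, every estimator fails with probability at least $0.4$ on some model in $\mathcal M(k)$ with $k_0\le k\le Bk_0$.

(a) Finding $k$ exactly, if $n\le c(k_0/s+k_0s/m)$.

(b) Finding $k$ within a factor $A$, if $n\le ck_0^{1-\delta}/s$, or if $s\ge\sqrt m$ and $n\le c(k_0s/m)\log(k_0/s)$.

(c) Deciding between $k=k_0$ and $k=2k_0$, if $n\le c\sqrt{k_0}/s$, or if $s\ge\sqrt m$ and $n\le ck_0s^2/m^2$. This holds even among models with identically distributed coefficients and $\gamma\le7k/m^2$.

*Theorem 4:* Let $B$ exceed an absolute constant. For every estimator that outputs a unit vector $u$, there is a model in $\mathcal M(k)$ on which, with probability at least $0.9$,

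$$\max_j\langle u,d_j\rangle^2\le C\Big(\frac nk+\frac Ls\Big).$$

The proofs are in the Appendix. Table I collects the consequences, for a fixed accuracy $\varepsilon<1/3$ and a large constant $B$.

**TABLE I. Minimax number of samples**

| Task | Range | Samples |
|---|---|---|
| Effective scale | $s\le\sqrt m/L^2$ | $\Theta(\sqrt k/s)$ |
| Effective scale | $s\ge\sqrt m$, $\gamma\le\varepsilon/2$, $k\le c\varepsilon m^2$ | $\Theta(ks^2/m^2)$ |
| Exact scale | whole class | $k/s+ks/m$, within a factor $O(L^5)$ |
| Constant correlation with one atom | $s\gg L$ | $\Omega(k)$ |

## III. Atom Merging Expansion

The separation theorem of [1] is proved by merging two atoms and adding their coefficients. We use this operation to construct models of different scales that the data cannot distinguish.

Let $0<p<1/2$. Let $\xi$ equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. For a unit vector $d$, define a law $P_d$ in one of two ways.

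- **(N)** In the noiseless case, $P_d$ is the law of $\xi d$.
- **(W)** In the white case, $P_d$ is the law of $\xi d$ plus independent $N(0,\sigma^2I-p\,dd^T)$ noise, where $\sigma^2\ge8p$. Its covariance is $\sigma^2I$ for every $d$.

Take $d$ uniform on the sphere and put $F=\mathbb E_dP_d$. Writing $P_d=F+(P_d-F)$ gives

$$\mathbb E_dP_d^{\otimes n}=\sum_{l=0}^nZ_l,\qquad Z_l=\sum_{|S|=l}\mathbb E_d\big[(P_d-F)^{\otimes S}\otimes F^{\otimes S^c}\big].$$

Here $Z_0$ describes $n$ samples that each use a fresh atom, and $Z_1=0$. Let $R_t=\sum_{l\ge t}Z_l$. For a signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$.

The next lemma is the main estimate. Its proof combines the Hermite calculation for a hidden direction, as in [14], with a truncated second moment, as in [15].

*Lemma 1:* For each integer $t\ge2$ there are $c,C,\Lambda_0$, depending only on $t$, such that $\|R_t\|\le C\omega^t$ in the following cases.

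- Case (N), with $\omega=np\le1$.
- Case (W), with $\omega=\sqrt n\,p/\Lambda$, provided $m\ge9$, $\Lambda:=m\sigma^4\ge\Lambda_0$, and $np\le c\Lambda\log(1/p)$.

*Proof:* In case (N), $\|P_d-F\|\le2p$. Hence $\|Z_l\|\le(2np)^l/l!$, and the claim follows.

Consider case (W). Put $\ell=\log(1/p)$ and $\eta=p^2/\Lambda^2$, and note that $n\eta\le1$. For any fixed $c'>0$, a large enough $\Lambda_0$ ensures

$$e^{-c'\Lambda\ell}\le\eta^{10t}. \tag{2}$$

For signed measures, let $\langle\mu,\nu\rangle$ be the $L^2$ inner product of their densities relative to $N(0,\sigma^2I)$, or to its $n$-fold product. Then $\|\nu\|^2\le\langle\nu,\nu\rangle$.

*1) One sample.* Let $d,d'$ be independent and uniform. Put $\rho=\langle d,d'\rangle$ and $y=|\rho|/\sigma^2$, so that $py\le1/8$. The density of $\rho$ is at most $\sqrt{m/2\pi}\,(1-\rho^2)^{(m-3)/2}$. Hence the density of $y$ is at most $\sqrt\Lambda\,e^{-\Lambda y^2/3}$.

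For $a\in\{0,\pm1\}$, let $N_{a,d}=N(ad,\sigma^2I-p\,dd^T)$. Gaussian integration gives

$$\langle N_{a,d},N_{a',d'}\rangle=\frac{1}{\sqrt{1-p^2y^2}}\exp\frac{2aa'\rho/\sigma^2-py^2(a^2+a'^2)}{2(1-p^2y^2)}\le e^{p^2y^2+2|aa'|y}. \tag{3}$$

Let $H=\langle P_d,P_{d'}\rangle$. Expansion in Hermite polynomials gives

$$H=\sum_{l\ge0}\frac{h_l^2}{l!}\Big(\frac\rho{\sigma^2}\Big)^l,\qquad h_l=\mathbb E(\xi+\mathrm i\sqrt p\,g)^l,$$

where $g$ is an independent standard normal variable. The coefficient $h_l$ vanishes for odd $l$ and for $l=2$. For the remaining $l\ge4$, we have $h_l^2\le4^l(p^2+p^l\,l!)$. Summing and using $4py\le1/2$, we obtain

$$0\le H-1\le Cp^2y^4e^{4y},\qquad 1\le\bar H:=\mathbb EH\le1+C\eta. \tag{4}$$

Rotation invariance gives $\langle P_d,F\rangle=\langle F,F\rangle=\bar H$ for every $d$. Therefore

$$\langle P_d-F,F\rangle=0,\qquad\langle P_d-F,P_{d'}-F\rangle=H-\bar H. \tag{5}$$

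*2) Truncation.* Write $R_t=\mathbb E_df_d$, where

$$f_d=P_d^{\otimes n}-J_d,\qquad J_d=\sum_{|S|<t}(P_d-F)^{\otimes S}\otimes F^{\otimes S^c}.$$

The measure $J_d$ is a signed sum of at most $M=(2n)^t\le(2/\eta)^t$ product measures. Each has fewer than $t$ factors $P_d$, and its other factors are $F$.

The measure $P_d^{\otimes n}$ is a mixture of the products $\bigotimes_iN_{a_i,d}$. Let $\beta_d$ be the part in which more than $b=\Lambda\ell/200$ of the $a_i$ are nonzero. For small $c$, its mass is at most $e^{-b+2np}\le e^{-b/2}$. Thus

$$\|R_t\|\le e^{-b/2}+\big(\mathbb E\langle f_d-\beta_d,f_{d'}-\beta_{d'}\rangle\big)^{1/2}. \tag{6}$$

*3) Small overlap.* Suppose $y\le\ell/8$. By (5),

$$|\langle f_d,f_{d'}\rangle|=\Big|\sum_{l\ge t}\binom nl(H-\bar H)^l\bar H^{n-l}\Big|\le(n|H-\bar H|)^t\,e^{n(H-1)+2n(\bar H-1)}.$$

By (4), $n(\bar H-1)\le C$. Since $\sqrt p\,\ell^3$ is bounded, for small $c$ we also have

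$$n(H-1)\le Cnp^{3/2}\ell^2y^2\le\Lambda y^2/12 .$$

Integration against the density of $y$ now gives

$$\mathbb E\big[|\langle f_d,f_{d'}\rangle|;\,y\le\ell/8\big]\le Cn^t\,\mathbb E\big[(p^2y^4e^{4y}+\eta)^te^{\Lambda y^2/12}\big]\le C(n\eta)^t. \tag{7}$$

Next let $\Pi=\bigotimes_i\Pi_i$, with each $\Pi_i$ equal to $P_{d'}$ or $F$. By (4), $\langle P_d,\Pi_i\rangle\le1+Cp$. By (3), $\langle N_{a,d},P_{d'}\rangle\le2(1+pe^{2y})$ for all $y$. This is at most $4$ in the present range, and its average over all $d'$ is at most $C$. Hence $\langle N_{a,d},\Pi_i\rangle\le C$. Bounding the indicator in $\beta_d$ by $\exp(\sum_i|a_i|-b)$ yields

$$0\le\langle\beta_d,\Pi\rangle\le e^{-b}(1+Cp)^n\le e^{-b/2}.$$

The same bound holds for $\langle\beta_d,\beta_{d'}\rangle$, because $0\le\beta_{d'}\le P_{d'}^{\otimes n}$. So the terms involving $\beta_d$ or $\beta_{d'}$ contribute at most $CMe^{-b/2}$ in this range.

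*4) Large overlap.* Suppose $y>\ell/8$. Write $f_d-\beta_d=\chi_d-J_d$, where $\chi_d=P_d^{\otimes n}-\beta_d$. Every component of $\chi_d$ has at most $b$ nonzero coefficients, so (3) gives

$$\langle\chi_d,\chi_{d'}\rangle\le e^{np^2y^2+2by}\le e^{\Lambda y^2/6}.$$

Each of the other $O(M^2)$ terms involves a product from $J_d$ or $J_{d'}$. Since $0\le\chi_d\le P_d^{\otimes n}$, its absolute value is at most

$$H^t\bar H^n\le Ce^{2ty}\le Ce^{\Lambda y^2/6}.$$

Here we used (3) and $t\le b$. The range $y>\ell/8$ therefore contributes at most $CM^2e^{-\Lambda\ell^2/384}$ to the expectation in (6).

By (2), both error terms and $e^{-b/2}$ are $O(\eta^{8t})$. Together with (6) and (7), this gives $\|R_t\|\le C(n\eta)^{t/2}$. ∎

An atom has *multiplicity* $r$ if its contribution to each sample is a sum of $r$ independent draws from $P_d$. This is the result of merging $r$ atoms. For a list $\mathbf r=(r_1,r_2,\dots)$ of positive integers, let $\mu_{\mathbf r}$ be the joint law of $n$ samples generated by independent uniform atoms with these multiplicities. Call two lists *$t$-matched* if

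$$\sum_jr_j^q=\sum_j(r'_j)^q\qquad(q=1,\dots,t-1).$$

Let $r_*$ denote their common sum.

*Lemma 2:* Let $\mathbf r,\mathbf r'$ be $t$-matched. Assume the hypotheses of Lemma 1 for the orders $2,\dots,t$, with $r_*n$ in place of $n$. Then $\|\mu_{\mathbf r}-\mu_{\mathbf r'}\|\le C\omega^t$, where $C$ depends only on $t$ and the lists.

*Proof:* The law of one atom of multiplicity $r$ is the image of $\mathbb E_dP_d^{\otimes rn}$ under the map that adds the $r$ draws belonging to each sample. Let $\nu_{r,l}$ be the image of $Z_l$.

By Lemma 1, $\|\nu_{r,l}\|\le C\omega^l$ for $l<t$, and the sum of the remaining terms has norm at most $C\omega^t$. Hence $\mu_{\mathbf r}$ is within $C\omega^t$ of

$$\sum_{l_1+l_2+\dots<t}\nu_{r_1,l_1}*\nu_{r_2,l_2}*\cdots. \tag{8}$$

It suffices to show that (8) is the same for both lists. Take Fourier transforms at $(u_1,\dots,u_n)$. Since $p<1/2$, we have $\hat F>0$. Put $e_i=\hat P_d(u_i)/\hat F(u_i)-1$. For a formal variable $X$,

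$$\sum_l\hat\nu_{r,l}X^l=\Big(\prod_i\hat F(u_i)\Big)^r\,\mathbb E_d\prod_i(1+Xe_i)^r .$$

For $l\ge1$, the coefficient of $X^l$ in the expectation is a polynomial in $r$ of degree at most $l$ that vanishes at $r=0$. The same holds for its formal logarithm. Logarithms add over the atoms. Modulo $X^t$, the product over a list therefore depends only on its power sums of orders $1,\dots,t-1$. ∎

## IV. Estimation

### A. Filter Packing

Signed averages of samples that share an atom were used in [7] to approximate that atom. We average far fewer samples. The average may be almost orthogonal to the atom, yet it still detects whether a new signal uses it. We count how many such detectors can respond to nearly disjoint sets of signals.

Discard samples so that $n$ is even and $n\le m^{B+1}$. For a large constant $C_1$, put

$$\Delta=\lceil L^4(1+s^2/m)\rceil,\qquad\zeta=C_1\Delta L/n.$$

For a vector $v$, define its strong and weak responses as the events

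$$E(v)=\{|\langle v,x\rangle|\ge1/2\},\qquad W(v)=\{|\langle v,x\rangle|\ge L^{-5/4}\}.$$

Let $\hat{\mathbb P}$ denote frequency in the second half of the data.

> **Algorithm 1** Exact Scale by Filter Packing
>
> 1. Form all vectors $v=\Delta^{-1}\sum_{i\in S}\pm x_i$, where $S$ is a set of $\Delta$ samples from the first half.
> 2. Retain those with $(s/m)|v|^2\le L^{-3}$ and $\hat{\mathbb P}(E(v))\ge2\zeta$.
> 3. Return the largest $q$ for which there are $q$ retained vectors such that every distinct pair satisfies $\hat{\mathbb P}(W(v)\cap W(v'))\le s/(8Bq)$.

### B. Closed-Form Estimators

The fourth cumulant of $x$ is $T=\sum_j\kappa_jd_j^{\otimes4}$, the tensor decomposed in [16]. We need only its trace and norm. As in collision counting [17] and spectrum estimation [11], these can be estimated from inner products.

Let $n=2N$ and $w_a=x_{2a-1}+\mathrm i\,x_{2a}$. This pairing cancels the covariance. With no complex conjugation in the products, define

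$$\hat U=\frac1{2N}\sum_a\operatorname{Re}(w_a^Tw_a)^2,\qquad\hat Q=\frac1{4N(N-1)}\sum_{a\ne b}\operatorname{Re}(w_a^Tw_b)^4,\qquad\hat k=\frac{\hat U^2}{\hat Q}.$$

At low sparsity, a large inner product reveals a shared atom [7]. For this range, put $\varphi(y)=y^4\,\mathbf 1\{|y|\ge1/2\}$ and

$$\tilde Q=\frac1{n(n-1)}\sum_{i\ne i'}\varphi(\langle x_i,x_{i'}\rangle),\qquad\tilde k=\frac{\hat U^2}{\tilde Q}.$$

Either estimator is set to zero if its denominator vanishes. Both cost $O(n^2m)$ operations, and neither uses $s$ or $B$.

### C. Analysis and Discussion

*1) Relation to SADL:* With a positive price per atom, a global minimizer of the objective in [1] uses at most $n$ atoms. Indeed, one can replace its dictionary by the normalized reconstructions of the $n$ samples. This preserves the fit and does not increase the $\ell_1$ cost. Thus SADL cannot return $k$ when $n<k$, although Theorem 1 shows that the data can already determine $k$.

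*2) Scope:* Algorithm 1 is exhaustive, and we do not claim an efficient method at its sample size. The lower bounds specific to $s\ge\sqrt m$ use noise whose covariance is unknown and whose power is comparable to that of the signal. Theorem 4 uses isotropic noise of comparable power. We do not claim these bounds for noiseless data. For the effective scale, we do not determine the optimal rate outside the ranges in Table I.

## V. Conclusion

In the model (A1)–(A3), the effective scale, the exact scale, and the atoms become available at different sample sizes. Over a wide range of sparsity, the number of atoms is determined exactly while no atom can be approximated. Whether the exact scale can be found in polynomial time at the optimal sample size remains open.

## Appendix

Put $\theta=s/k$, $\tau=Bs/m$, $G_{jl}=\langle d_j,d_l\rangle$, and $x^{(j)}=x-\alpha_jd_j$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability can be made smaller than any prescribed fixed power of $1/m$ by adjusting the constants. We use four standard facts; see [18] for the concentration estimates.

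**(F1)** Consider a sum of independent centered terms bounded by $M$, plus an independent centered Gaussian, with total variance $V$. By Bernstein's inequality, its absolute value exceeds $C(\sqrt{Vu}+Mu)$ with probability at most $2e^{-u}$.

**(F2)** For fixed even $q$, the Rosenthal and Kahane–Khintchine inequalities give
$$\mathbb E\langle v,x\rangle^q\le C\Big[(\tau|v|^2)^{q/2}+\theta\sum_j\langle v,d_j\rangle^q\Big],\qquad\mathbb E|x|^q\le Cs^{q/2}.$$

**(F3)** The average of a symmetric kernel $h(X,X')$ over the distinct pairs of $N$ independent samples has variance at most
$$\frac4N\operatorname{Var}\big(\mathbb E[h\mid X]\big)+\frac2{N(N-1)}\mathbb Eh^2.$$

**(F4)** For a fixed unit vector $u$ and a uniform unit vector $d$, $\mathbb P(\langle u,d\rangle^2>y)\le2e^{-my/2}$. For $k\ge m$ independent uniform atoms, $\|D\|^2\le Ck/m$ with probability at least $1-2e^{-k}$, where $C$ is absolute.

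In particular, uniform atoms satisfy $G_{jl}^2\le CL/m$ for all $j\ne l$ w.o.p., which implies (A1). For fixed $j$, the variables $G_{jl}^4$, $l\ne j$, are independent with mean at most $3/m^2$. Truncating them at $(CL/m)^2$ and applying (F1) gives $\gamma\le6k/m^2+CL^3/m^2\le7k/m^2$ w.o.p.

### A. Proof of Theorem 1

For large $C$, the hypothesis on $n$ gives $\zeta\le\theta/(16B)$.

Condition on the first half of the data. The algorithm examines at most $2(2n)^{2\Delta}$ events. By Bernstein's inequality and a union bound, for large $C_1$ all these events $\mathcal E$ satisfy, w.o.p.,

$$|\hat{\mathbb P}(\mathcal E)-\mathbb P(\mathcal E)|\le\tfrac12\mathbb P(\mathcal E)+\zeta. \tag{9}$$

*The output is at most $k$.* Let $v$ be retained. By (9), $\mathbb P(E(v))\ge2\zeta/3\ge m^{-B-1}$. The variance of $\langle v,x\rangle$ is at most $BL^{-3}$.

If $|\langle v,d_j\rangle|<2L^{-5/4}$ for all $j$, then (F1) with $u=L^{9/8}$ gives $\mathbb P(E(v))\le2\exp(-L^{9/8})$, a contradiction. We can therefore assign to each retained $v$ an index $j$ with $|\langle v,d_j\rangle|\ge2L^{-5/4}$.

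Suppose $v$ and $v'$ receive the same index $j$. By Chebyshev's inequality, $|\langle v,x^{(j)}\rangle|$ and $|\langle v',x^{(j)}\rangle|$ are both at most $L^{-5/4}$ with probability at least $1-2BL^{-1/2}\ge1/2$. This event is independent of $\alpha_j$. When it occurs and $\alpha_j\ne0$, both weak responses occur. By (9),

$$\hat{\mathbb P}(W(v)\cap W(v'))\ge p_j/4-\zeta>s/(8Bk).$$

Among $q>k$ retained vectors, two receive the same index. They violate the condition in Step 3.

*The output is at least $k$.* Fix $j$. For any prescribed constant $C_2$, a large enough $C$ ensures that w.o.p. the first half contains $\lceil C_2L\rceil$ disjoint groups of $\Delta$ samples that use atom $j$. Condition on the coefficients of this atom.

Average each group with the signs of those coefficients. The result is $v=ad_j+e$ with $1\le a\le B$. By symmetry, $e$ is distributed as the average of $\Delta$ independent copies of $x^{(j)}$.

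Markov's inequality gives $|e|^2\le4Bs/\Delta$ with probability at least $3/4$. By (F1), w.o.p.,

$$\max_l|\langle d_l,e\rangle|\le C\big(\sqrt{\tau L/\Delta}+L/\Delta\big)\le CL^{-3}.$$

Thus each group has probability at least $1/2$ of producing a vector $v_j$ with

$$(s/m)|v_j|^2\le CL^{-4},\qquad\langle v_j,d_j\rangle\ge3/4,\qquad\max_{l\ne j}|\langle v_j,d_l\rangle|\le CL^{-3}. \tag{10}$$

The groups are conditionally independent. Hence, w.o.p., such a vector exists for every $j$. The vectors $v_1,\dots,v_k$ are distinct by (10).

For a new sample, (10) and (F1) give $|\langle v_j,x^{(j)}\rangle|\le CL^{-3/2}$ w.o.p. So $E(v_j)$ and $W(v_j)$ both coincide with $\{\alpha_j\ne0\}$ outside an event of probability $o(\theta)$. By (9), every $v_j$ is retained, and for $j\ne l$,

$$\hat{\mathbb P}(W(v_j)\cap W(v_l))\le\tfrac32B^2\theta^2+o(\theta)+\zeta\le s/(8Bk).$$

Therefore $q=k$ is feasible. ∎

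### B. Proof of Theorem 2

Put $U=\sum_j\kappa_j\asymp s$ and $Q=\|T\|^2=\sum_{j,l}\kappa_j\kappa_lG_{jl}^4$. Since the $\kappa_j$ are positive,

$$cs^2/k\le\sum_j\kappa_j^2\le Q\le(1+\gamma)\sum_j\kappa_j^2. \tag{11}$$

Let $w=x+\mathrm ix'$, where $x'$ is an independent copy of $x$. Then $\mathbb Ew^{\otimes2}=0$, so $\mathbb Ew^{\otimes4}$ equals the fourth cumulant of $w$, which is $2T$. It follows that $\mathbb E\hat U=U$ and $\mathbb E\hat Q=Q$.

By (A2) and (A3),

$$\theta\sum_lG_{jl}^2\le B\tau\quad\text{for every }j. \tag{12}$$

Applying (F2) first to $x$ and then to $x'$ gives, for $q\in\{4,8\}$,

$$\mathbb E\langle x,x'\rangle^q\le C\big[(s^2/m)^{q/2}+(1+\gamma)s^2/k\big]. \tag{13}$$

By (12), $(1+\gamma)\theta\le B\tau$. Hence $\mathbb E\langle x,x'\rangle^4\le Cs^2$ without any assumption on $\gamma$.

*The numerator.* Write $x=\sum_ly_l$, where the independent vectors $y_l$ are the $\alpha_jd_j$ and the principal components of $z$. By Rosenthal's inequality, $\sum_l|y_l|^2$ has centered fourth moment at most $Cs^2$. The decoupling inequality [18, Sec. 6.1] gives

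$$\mathbb E\Big(\sum_{l\ne l'}\langle y_l,y_{l'}\rangle\Big)^4\le4^4\,\mathbb E\langle x,x'\rangle^4\le Cs^2.$$

Since $w^Tw=|x|^2-|x'|^2+2\mathrm i\langle x,x'\rangle$, we get $\mathbb E|w^Tw|^4\le Cs^2$. Therefore

$$\operatorname{Var}(\hat U)/U^2\le C/n. \tag{14}$$

*Part (a).* Here $\gamma\le1$. The matrix $(G_{jl}^2)$ is positive semidefinite, with trace $k$ and rank at most $m^2$. Thus $k^2\le m^2\sum_{j,l}G_{jl}^4$, which gives $k\le2m^2$.

The conditional mean of the kernel of $\hat Q$ is $\frac12\operatorname{Re}\langle T,w^{\otimes4}\rangle$. To bound its variance, expand $\mathbb E|\langle T,w^{\otimes4}\rangle|^2$ in cumulants, over the partitions of four copies of $w$ and four copies of $\bar w$.

A block with $a$ copies of $w$ and $b$ copies of $\bar w$ contributes $1+\mathrm i^{a-b}$ times the cumulant of $x$ of order $a+b$. It vanishes unless $a=b$ or $\{a,b\}=\{0,4\}$. The partition with blocks $(4,0)$ and $(0,4)$ gives the squared mean.

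Every other partition gives $\langle T,(\bigotimes_l2M_{a_l})T\rangle$, where $\sum_la_l=4$. Here $M_1=\operatorname{Cov}(x)$, and for $a\ge2$,

$$M_a=\sum_j\kappa_j^{(2a)}\,d_j^{\otimes a}(d_j^{\otimes a})^T,$$

where $\kappa_j^{(2a)}=O(\theta)$ is the cumulant of $\alpha_j$ of order $2a$. Passing to the Gram matrix gives $\|M_a\|\le C\theta\max_j\sum_l|G_{jl}|^a$ for $a\ge2$.

By (A3) and (12), $\|M_a\|\le C\tau$ for $a\le3$, while $\|M_4\|\le C\theta$. A partition with at least two blocks therefore contributes at most $CQ\tau^2$, and the single block contributes at most $CQ\theta$. By (11), the variance of the conditional mean is at most

$$CQ(\tau^2+\theta)\le CQ^2(k/m^2+1/s)\le CQ^2.$$

The second moment of the kernel is bounded by a constant times (13) with $q=8$. Now (F3) gives

$$\frac{\operatorname{Var}(\hat Q)}{Q^2}\le\frac Cn+\frac C{n^2}\Big(\frac{k^2s^4}{m^4}+\frac k{s^2}\Big).$$

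By (14) and Chebyshev's inequality, $\hat U$ and $\hat Q$ both have relative error at most $\varepsilon/10$ with probability at least $0.9$. Part (a) follows from (11).

*Part (b).* Write

$$\langle x,x'\rangle=\langle\alpha,\alpha'\rangle+R,\qquad R=\sum_j\alpha_jb_j+\langle z,x'\rangle,\qquad b_j=\langle d_j,x'\rangle-\alpha'_j.$$

By (F1) and (A1), w.o.p. we have $\max_j|b_j|\le CL^{-2}$ and $|\alpha'|^2\le C(s+L)$. Given the magnitudes $|\alpha'_j|$, the coordinates of $x'$ are sub-Gaussian, with variance parameters summing to at most $|\alpha'|^2+m\tau$. Hence $|x'|^2\le CL(s+L)$ w.o.p.

On these events, the variance of $R$ given the primed sample is at most

$$2\tau|x'|^2+C\theta|\alpha'|^2\le CL^{-3}.$$

Another application of (F1) gives $|R|\le C/L$ w.o.p. By (F2) and Cauchy–Schwarz, the exceptional event contributes an arbitrarily small power of $m$ to the moments below.

Let $Y$ be the number of atoms used by both samples. It is a sum of independent indicators, with mean of order $\lambda=s^2/k=o(1)$. Thus $\mathbb EY^8\le C\lambda$ and $\mathbb E[Y^4;Y\ge2]\le C\lambda^2$.

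When $|R|\le C/L$, the kernel satisfies $\varphi\le CY^4$. If also $Y\le1$, then $\varphi=(1+O(1/L))\sum_j\alpha_j^4\alpha_j'^4$. Consequently,

$$\mathbb E\varphi=(1+o(1))\sum_j\kappa_j^2\asymp\lambda,\qquad\mathbb E\varphi^2\le C\lambda.$$

Given $\alpha$, the mean of $Y$ is at most $y=B\theta\|\alpha\|_0$, so $\mathbb E[Y^4\mid\alpha]\le C(y+y^4)$. The second moment of this bound is at most $C\lambda^2$. By (F3), the relative variance of $\tilde Q$ is at most $C/n+C/(n^2\lambda)$. Chebyshev's inequality and (14) complete the proof. ∎

### C. Proof of Theorem 3

*The two priors.* Fix $t$-matched lists $\mathbf r,\mathbf r'$, and set $p=s/k_0$. Constants in this proof depend on $t$ and the lists.

Under the first prior, the dictionary consists of $k_0$ independent groups of uniform atoms, each group having multiplicities $\mathbf r$. The second prior uses $\mathbf r'$. The coefficient of an atom of multiplicity $r$ is a sum of $r$ independent copies of $\xi$. It is nonzero with probability between $p/2$ and $r_*p$, and its nonzero magnitudes lie in $[1,r_*]$.

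The covariance of the sparse part is $V=p\sum_jr_jd_jd_j^T$. By (F4), there is $\tau_0=Cs/m$ such that $V\preceq\tau_0I$ with probability at least $1-2e^{-k_0}$. The same bound holds for any fixed collection of at most $k_0$ groups of the two types.

In case (N), we add no noise. In case (W), used only when $s\ge\sqrt m$, put

$$\sigma^2=\max(8,\sqrt{\Lambda_0})\,s/m,$$

with $\Lambda_0$ large enough for the orders $2,\dots,t$. Then $\sigma^2\ge8p$ and $\Lambda_0\le\Lambda\asymp s^2/m$. Let the noise covariance be the positive part of $(\tau_0+r_*\sigma^2)I-V$.

In both cases, for large $B$, each prior produces a model satisfying (A1)–(A3) and $\gamma\le7k/m^2$ with probability $1-o(1)$.

*Replacing one group at a time.* Pass from one prior to the other in $k_0$ steps. At each step, condition on the atoms of all other groups, and let $V_0$ be their contribution to $V$.

Suppose $V_0\preceq\tau_0I$. The data are then the sum of two independent arrays. The first has law $\mu_{\mathbf r}$ before the replacement and $\mu_{\mathbf r'}$ after it. The second has the same law before and after. It consists of the other groups' sparse contributions and, in case (W), Gaussian noise of covariance $\tau_0I-V_0$.

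Whenever Lemma 2 applies, the total variation distance between the two data laws is therefore at most

$$Ck_0\omega^t+2k_0e^{-k_0}. \tag{15}$$

The parameter $\omega$ and the conditions for applying the lemma are

$$\begin{aligned}\text{(N):}&\quad\omega=\frac{ns}{k_0},&&n\le\frac{ck_0}s;\\ \text{(W):}&\quad\omega^2\asymp\frac{nm^2}{k_0^2s^2},&&n\le\frac{ck_0s}m\log\frac{k_0}s.\end{aligned}$$

If (15) is at most $0.1$, every test has error probability at least $0.45$ under one of the priors. It then has error probability at least $0.4$ on some model satisfying the required assumptions.

*Part (c).* The lists $(2)$ and $(1,1)$ are $2$-matched. They give $k_0$ and $2k_0$ atoms, with identically distributed coefficients in each model. The main term of (15) is $Cn^2s^2/k_0$ in case (N) and $Cnm^2/(k_0s^2)$ in case (W). Under the stated bounds on $n$, Lemma 2 applies and these terms are small.

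*Part (b).* Fix an integer $t\ge\max(5,1/\delta)$. We need $t$-matched lists whose lengths differ by a factor greater than $A^2$. Such moment matching underlies the support size lower bounds of [19]. We include a short construction.

Take the nodes $y_1=1$ and $y_i=(i-1)R$ for $2\le i\le t$, where $R$ is a large integer. The Lagrange weights $\lambda_i=\prod_{l\ne i}y_l/(y_l-y_i)$ satisfy

$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_iy_i^q=0\quad(1\le q<t).$$

As $R\to\infty$, we have $\lambda_i\to0$ for $i\ge2$. Multiply the weights by a common denominator. Use the positive weights as the numbers of repetitions of their nodes in $\mathbf r'$, and the absolute values of the negative weights likewise in $\mathbf r$. The lists are nonempty and $t$-matched, and their length ratio exceeds $A^2$ for large $R$. An estimate within a factor $A$ would distinguish the two priors.

In case (N), $n\le ck_0^{1-\delta}/s$ gives $k_0\omega^t\le c^t$. In case (W), we have $m/s\le\sqrt{k_0}$, so the stated bound on $n$ gives $\omega^2\le Ck_0^{-1/2}\log k_0$. Since $t\ge5$, it follows that $k_0\omega^t=o(1)$.

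*Part (a).* For $s\ge\sqrt m$, this follows from (b). For $s<\sqrt m$, the hypothesis gives $n\le2ck_0/s$. Take a noiseless model with $k_0+1$ atoms and coefficients distributed as $\xi$, and delete its last atom. By (F4), the atoms can be chosen so that both models satisfy (A1)–(A3). The two data sets can be coupled to agree unless the deleted atom is used. This has probability at most $np\le2c$. ∎

### D. Proof of Theorem 4

Take independent uniform atoms, coefficients distributed as $\xi$ with $p=s/k$, and noise $N(0,(s/m)I)$. By (F4), the model lies in $\mathcal M(k)$ with probability $1-o(1)$. W.o.p., every atom $j$ is used in $n_j\le2np+CL$ samples.

Fix $j$, and condition on all coefficients and all other atoms. Compare the joint law of $d_j$ and the data with the law in which the contribution of $d_j$ is removed from the data. The likelihood ratio has second moment $\exp(n_jm/s)$ under the latter law. Under that law, $u$ is also independent of $d_j$. Cauchy–Schwarz and (F4) give

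$$\mathbb P(\langle u,d_j\rangle^2>y)\le\big(2e^{n_jm/s-my/2}\big)^{1/2}.$$

Choose $y=2n_j/s+CL/m$ and take a union bound over $j$. The asserted inequality then holds with probability $1-o(1)$ under the prior. It therefore holds with probability at least $0.9$ for some model in $\mathcal M(k)$. ∎
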